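# The Server Step Size of FedADMM: A Hidden Regularizer and a Lower Bound for Predetermined Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedADMM protocol of Gong, Li and Freris samples $S$ of $m$ clients per round and scales their average message by a server step size $\eta$. It is analyzed at $\eta=S/m$ and tested mainly at $\eta=1$. We show that these two choices solve different problems. With penalty $\rho$ and constant $\eta>0$, the method is exactly ADMM for $f(\theta)-\frac\lambda2\|\theta-\theta^0\|^2$, where $f$ is the average loss and $\lambda=\rho(1-S/(m\eta))$. Under uniform sampling, if $\eta>S/m$ and the dual variables stay bounded, the normalized model freezes at a geometric rate that does not depend on the data. We then consider time-varying step sizes, with uniform sampling and exact local solves. For $S<m$, we give one scalar quadratic problem that no deterministic schedule other than $\eta_t\equiv S/m$ solves. For $S\le m/2$ and each horizon $T$, we give one quadratic on $\mathbb R^3$ on which every deterministic nonnegative schedule has mean squared gradient $\Omega(\rho\Delta/(1+ST/m))$ throughout the first $T$ rounds, where $\Delta$ is the initial gap. Hence the factor $m/S$ in the known round complexity is tight, and no such schedule removes it.

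## I. Introduction

In Federated Learning (FL), a server trains a model on data held by many clients, few of which take part in any one round [2]. Since communication is costly, many protocols let the server lengthen the aggregated update by a *server step size* [3]–[5]. In those protocols the step size affects the speed and stability of training, but it does not affect the points to which training can converge.

FedADMM [1] brings this device to primal-dual methods. Each selected client uploads the change in its *augmented model*, a combination of its primal and dual variables. The server adds $\eta$ times the average message to the global model. The convergence theorem of [1] takes $\eta=S/m$ and gives a round complexity proportional to $m/S$. The experiments take $S/m=0.1$ and, by default, $\eta=1$. They also lower $\eta$ during training. The parameter is presented as trading speed against oscillations.

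This paper asks: *what does FedADMM compute when $\eta\ne S/m$, and can a schedule of server step sizes make it faster?*

**Contributions:**

- A constant step size changes the objective (Proposition 1, Theorem 1). Steps below $S/m$ add weight decay, and steps above it add *negative* weight decay. For $L$-smooth losses, $\rho>2L$, exact solves and $\eta\ge2S/m$, the method almost surely diverges or converges to a model no better than its initialization.
- For $\eta>S/m$ and bounded duals, the normalized model freezes geometrically (Theorem 2). At $\eta=1$ and $S/m\le0.1$, logarithmically many rounds determine it to a given accuracy, however many clients remain unseen.
- With exact solves and $S<m$, the only deterministic schedule that solves a certain scalar quadratic problem is $\eta_t\equiv S/m$ (Theorem 3). A deviation in one round cannot be compensated later.
- With exact solves and $S\le m/2$, no deterministic nonnegative schedule improves the order of the worst-case rate obtained at $\eta=S/m$ (Theorem 4).

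All four theorems assume uniform client sampling.

## II. Related work

Nonconvex ADMM with partial participation is analyzed in [6]–[9]. In these works the server averages the stored client variables, possibly followed by a proximal step. They contain no analogue of $\eta$. Our proof of Theorem 1 follows the Lagrangian descent argument of [1], [6], and the range $\rho>2L$ is the one found by Themelis and Patrinos [10].

It is known that local training can move the fixed points of a federated method when clients are heterogeneous [11], [12]. The effect studied here persists for identical clients and exact solves. FedVRA [13] adds step sizes to an ADMM-type method with a different server rule. A-FedPD [14] addresses an instability caused by stale duals, whereas our bias is present even under full participation.

There are good reasons to expect schedules to help. Positive step sizes alone accelerate gradient descent on quadratics [15]. Moreover, an iteration $x^{k+1}=x^k+c_k(\mathsf Tx^k-\mathsf Tx^{k-1})$ with predetermined $c_k$, which resembles the FedADMM server rule, is optimal for nonexpansive maps $\mathsf T$ [16]. Theorem 4 shows that FedADMM admits no such gain. A recent lower bound for a SCAFFOLD-type method with partial participation [17] treats constant step sizes, allows the instance to depend on them, and does not match the participation dependence of its upper bound. Ours uses one instance for all nonnegative schedules and matches in $m/S$. We are not aware of an earlier analysis of the server rule of [1] with $\eta\neq S/m$.

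## III. Algorithm

The goal is to minimize $f=\frac1m\sum_{i=1}^mf_i$ over $\mathbb R^d$, with each $f_i$ continuously differentiable. We write $p=S/m$, and a bar denotes an average over all $m$ clients.

### A. FedADMM and its conservation law

Client $i$ stores a model $w_i$ and a dual variable $y_i$, with $w_i^0=\theta^0$ and $y_i^0=0$. Its augmented model is $u_i=w_i+y_i/\rho$, and its augmented Lagrangian is
$$\mathcal L_i(w,y,\theta)=f_i(w)+\langle y,w-\theta\rangle+\tfrac\rho2\|w-\theta\|^2 .$$
In round $t$, each client in a set $S^t$ of size $S$ computes $(w_i^{t+1},y_i^{t+1})$ with
$$\|\nabla_w\mathcal L_i(w_i^{t+1},y_i^t,\theta^t)\|^2\le\varepsilon,\qquad y_i^{t+1}=y_i^t+\rho(w_i^{t+1}-\theta^t).\tag{1}$$
The solves are *exact* if $\varepsilon=0$. The other clients keep their variables. The server sets
$$\theta^{t+1}=\theta^t+\frac{\eta_t}{S}\sum_{i\in S^t}(u_i^{t+1}-u_i^t)=\theta^t+\gamma_t(\bar u^{t+1}-\bar u^t),\qquad\gamma_t=\frac{\eta_t}{p}.\tag{2}$$
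For a constant step size $\eta>0$, put $\gamma=\eta/p$ and
$$\lambda=\rho\Big(1-\frac p\eta\Big),\qquad\varphi(\theta)=f(\theta)-\frac\lambda2\|\theta-\theta^0\|^2,\qquad\mathcal L=\frac1m\sum_{i=1}^m\mathcal L_i-\frac\lambda2\|\theta-\theta^0\|^2 .$$

**Proposition 1.** Let $\eta_t\equiv\eta>0$. For any $\rho>0$, any sets $S^t$ of size $S$ and any local solver,
$$\rho(\theta^t-\bar u^t)=\lambda(\theta^t-\theta^0)\quad\text{for all }t,\tag{3}$$
and $\theta^t$ is the unique minimizer of $\mathcal L(w^t,y^t,\cdot)$.

*Proof:* Since $\bar u^0=\theta^0$, summing (2) gives $\theta^t-\theta^0=\gamma(\bar u^t-\theta^0)$, which is (3). As a function of $\theta$, $\mathcal L$ has gradient $\rho(\theta-\bar u)-\lambda(\theta-\theta^0)$ and Hessian $(\rho/\gamma)I\succ0$. ∎

Thus FedADMM is ADMM for $\varphi$. If $\theta^t$ and all $w_i^t$ tend to $\theta^\infty$ and $y_i^t+\nabla f_i(w_i^t)\to0$, then (3) gives $\nabla f(\theta^\infty)=\lambda(\theta^\infty-\theta^0)$.

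### B. Connections with existing work

The telescoping above appears in [1] for $\gamma=1$. It is also standard that a quadratic regularizer at the server rescales the ADMM average [18], [19]. Proposition 1 shows that (2) introduces such a regularizer, and that it is concave when $\eta>p$.

The optimality measure $V^t$ of [1] contains the term $\|\nabla_\theta\sum_i\mathcal L_i\|^2$. By (3), $V^t\ge m^2\lambda^2\|\theta^t-\theta^0\|^2$. For $\eta\ne p$, this measure can therefore tend to zero only if the model returns to its initialization. The default parameters reported in [1], namely $\eta=1$, $p=0.1$ and $\rho=0.01$, give $\lambda=0.009$.

## IV. Analysis

The first assumption is in force from now on. The other two are used only where stated.

**Assumption 1.** Each $S^t$ is a uniformly random subset of size $S$, independent of the past.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $\rho>2L$.

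**Assumption 3.** $\|y_i^t\|\le G$ for all $i$ and $t$.

By (1), Assumption 3 holds if $\|\nabla f_i\|\le G-\sqrt\varepsilon$ everywhere, as in logistic regression. Define
$$\sigma=\frac{(\rho-2L)(\rho+L)}{2\rho^2},\qquad H^2=\frac1m\sum_{i=1}^m\|\nabla f_i(\theta^0)\|^2 .$$
Under Assumption 2, $0<\sigma\le\frac12$.

**Theorem 1.** Let Assumption 2 hold and let $\eta_t\equiv\eta>0$.

(a) If $\varphi\ge\varphi^\star>-\infty$, then
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\varphi(\theta^t)\|^2\le\frac{41\rho\,(f(\theta^0)-\varphi^\star)}{\sigma pT}+\frac{510}{\sigma^2}\Big(\frac{H^2}{pT}+\varepsilon\Big).$$

(b) If $\varepsilon=0$, then almost surely $\nabla\varphi(\theta^t)\to0$ or $\varphi(\theta^t)\to-\infty$.

(c) If $\varepsilon=0$ and $\eta\ge2p$, then almost surely $\|\theta^t\|\to\infty$ or $\theta^t\to\theta^\dagger$, where $\theta^\dagger$ is the unique maximizer of $\varphi$. Moreover $f(\theta^\dagger)\ge f(\theta^0)$, with strict inequality unless $\nabla f(\theta^0)=0$.

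**Remark 1:** Part (c) covers every penalty $\rho>(1+\sqrt5)L$ admitted by the theorem of [1], combined with the default step size of its experiments.

The next theorem describes large step sizes. Its first part needs no condition on $\rho$.

**Theorem 2.** Let Assumption 3 hold, let $\eta_t\equiv\eta>p$, and put $r=\frac{1+p}{1+\eta}<1$.

(a) There are random numbers $1=X_0\le X_1\le\cdots$ and $\Gamma_0,\Gamma_1,\dots$, depending only on the sampled sets and on $\eta,p,G/\rho$, with the following properties. Almost surely $\liminf_tX_t^{1/t}\ge1/r$, and $z^t=(\theta^t-\theta^0)/X_t$ converges to a vector $Z$. Furthermore,
$$\|z^t-Z\|\le\Gamma_t,\qquad\mathbb E\,\Gamma_t\le\frac{3\eta G}{\rho}\sum_{s\ge t}(2s+1)r^{s+1}.\tag{4}$$

(b) Suppose also that Assumption 2 holds, $\varepsilon=0$, and $\|\nabla f_i\|\le G$ everywhere. Then almost surely $\nabla\varphi(\theta^t)\to0$ or $Z\ne0$. When $Z\neq0$, the model diverges exponentially in the direction of $Z$.

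**Remark 2:** For $\eta=1$ and $p\le0.1$, (4) gives $\mathbb E\,\Gamma_t\le(8t+13)\,0.55^t\,G/\rho$, for every $m$. The vector $z^t$ depends on the data of at most $St$ clients. Replacing the data of all other clients, subject to Assumption 3, moves $Z$ by at most $2\Gamma_t$.

We now let the step size vary with time.

**Theorem 3.** Let $S<m$, $\varepsilon=0$ and $0<\mu<\rho/2$. Take $d=1$, $\theta^0=0$, $f_1(\theta)=\frac\mu2(\theta-1)^2$, and $f_i(\theta)=\frac\mu2\theta^2$ for $i\ge2$. For a deterministic real sequence $(\eta_t)$, the model $\theta^t$ converges in probability to the minimizer $1/m$ if and only if $\eta_t=p$ for every $t$.

**Remark 3:** By (2), $\theta^t-\bar u^t=\sum_{s<t}(\gamma_s-1)(\bar u^{s+1}-\bar u^s)$. Switching to $\eta=p$ preserves this offset. The server can, however, compute $\bar u$ from the messages it receives. One reset $\theta\leftarrow\bar u$, followed by $\eta=p$, restores (3) with $\lambda=0$ at no communication cost.

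A schedule with the wrong limit might still pass near a solution early. Our last theorem excludes this in the worst case.

**Theorem 4.** Let $p\le\frac12$, $\varepsilon=0$, $\rho>0$ and $T\ge1$. There is a strongly convex, $(\rho/30)$-smooth quadratic $f$ on $\mathbb R^3$ with the following property. If $f_i=f$ for all $i$ and $\theta^0=0$, then every deterministic sequence $\eta_t\ge0$ satisfies
$$\min_{0\le t\le T}\mathbb E\|\nabla f(\theta^t)\|^2\ge10^{-6}\,\frac{\rho\,\Delta}{pT+1},\qquad\Delta=f(\theta^0)-\min f .$$

**Remark 4:** Let $3L\le\rho\le30L$, $p\le\frac12$ and $pT\ge1$. For identical $L$-smooth clients we have $H^2\le2L\Delta$, so Theorem 1(a) with $\eta=p$ and $\varepsilon=0$ gives the rate $\mathcal O(L\Delta m/(ST))$. Theorem 4 matches it. The lower bound allows unbounded step sizes, chosen with full knowledge of $f$ and $T$.

## V. Examples

In place of numerical experiments, we give two instances that can be analyzed by hand. Both use exact solves.

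**Fast start, wrong limit.** Let $f_i(\theta)=\frac\rho2\|\theta-b_i\|^2$. After its first activation, client $i$ has $y_i=-\rho(w_i-b_i)$, so $u_i=b_i$ from then on. For constant $\eta$, (3) gives
$$\mathbb E\,\theta^t=\theta^0+\frac\eta p\big(1-(1-p)^t\big)(\bar b-\theta^0).$$
With $\eta=p$, the mean needs about $m/S$ rounds to approach the minimizer $\bar b$. With $\eta=1$, it reaches $\bar b$ in one round. It then keeps moving and ends $m/S$ times too far from $\theta^0$.

**Separable classification.** Let $\ell(s)=\log(1+e^{-s})$ and $\theta^0=0\in\mathbb R^2$. Take $f_i(\theta)=\ell(\theta_1)$ for $i<m$, and $f_m(\theta)=\ell((\theta_2-\theta_1)/\sqrt2)$. The vector $(1,2)$ classifies every client correctly.

**Corollary 1.** Fix $\rho>\frac12$. With $\eta=p$, $f(\theta^t)\to0$ almost surely. With $\eta=1$, the probability that client $m$ is misclassified from some round on, and that $f(\theta^t)\to\infty$, tends to $1$ as $p\to0$.

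## VI. Conclusion

The server step size of FedADMM selects the objective being optimized. Under uniform partial participation and exact solves, $S/m$ is the only deterministic choice that always preserves the solution. For $S\le m/2$ and penalties of the order of $L$ as in Remark 4, it is also worst-case optimal, up to a constant, among deterministic nonnegative schedules.

These results do not contradict the accuracies measured in [1]. Those come from short runs with a small penalty and a few epochs of local SGD, where Proposition 1 applies but the hypotheses of our theorems need not hold. We leave open whether step sizes chosen from the observed messages can beat Theorem 4.

## VII. Full proof

Write $e_i^t=\nabla f_i(w_i^t)+y_i^t$ and $\mathcal L^t=\mathcal L(w^t,y^t,\theta^t)$. Before the first activation of client $i$ we have $e_i^t=\nabla f_i(\theta^0)$. Afterwards $\|e_i^t\|^2\le\varepsilon$, by (1).

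### A. Constant step sizes

**Lemma 1.** Under Assumption 2, for $\eta_t\equiv\eta>0$,
$$\mathcal L^{t+1}-\mathcal L^t\le\frac1m\sum_{i\in S^t}\Big(-\frac{\sigma\rho}9\|w_i^t-\theta^t\|^2+\frac6{\sigma\rho}\big(\|e_i^t\|^2+\varepsilon\big)\Big),\tag{5}$$
$$\mathcal L^t\ge\varphi(\theta^t)-\frac1{m\rho}\sum_i\|e_i^t\|^2,\tag{6}$$
$$\|\nabla\varphi(\theta^t)\|\le\frac1m\sum_i\Big(\frac{3\rho}2\|w_i^t-\theta^t\|+\|e_i^t\|\Big).\tag{7}$$

*Proof:* Fix $i\in S^t$, drop indices, and mark new values by $+$. Put $\delta=w^+-w$, $q=y^+-y=\rho(w^+-\theta)$ and $g=\|e\|+\|e^+\|$. Then $\|q\|\le L\|\delta\|+g$ and $w-\theta=q/\rho-\delta$. Expanding,
$$\begin{aligned}\mathcal L_i(w^+,y^+,\theta)-\mathcal L_i(w,y,\theta)&=f_i(w^+)-f_i(w)-\langle\nabla f_i(w^+),\delta\rangle+\langle e^+,\delta\rangle+\tfrac1\rho\|q\|^2-\tfrac\rho2\|\delta\|^2\\&\le-\sigma\rho\|\delta\|^2+2g\|\delta\|+g^2/\rho\\&\le-\tfrac{\sigma\rho}2\|\delta\|^2+\big(\tfrac2\sigma+1\big)g^2/\rho .\end{aligned}$$
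The first inequality uses smoothness and $\sigma\rho=\frac\rho2-\frac L2-\frac{L^2}\rho$.

Since $\|w-\theta\|\le\frac32\|\delta\|+g/\rho$, we have $\|\delta\|^2\ge\frac29\|w-\theta\|^2-\frac49g^2/\rho^2$. The change in $\mathcal L_i$ is therefore at most $-\frac{\sigma\rho}9\|w-\theta\|^2+\frac{3g^2}{\sigma\rho}$. By Proposition 1, the server step does not increase $\mathcal L$. This proves (5).

Smoothness also gives
$$\mathcal L_i\ge f_i(\theta)+\langle e,w-\theta\rangle+\tfrac{\rho-L}2\|w-\theta\|^2\ge f_i(\theta)-\|e\|^2/\rho,$$
which proves (6). Finally, (3) gives $\nabla\varphi(\theta^t)=\frac1m\sum_i\big(\nabla f_i(\theta^t)+y_i^t+\rho(w_i^t-\theta^t)\big)$, and (7) follows. ∎

*Proof of Theorem 1:* (a) Let $W_t=\frac1m\sum_i\mathbb E\|w_i^t-\theta^t\|^2$ and $E_t=\frac1m\sum_i\mathbb E\|e_i^t\|^2$. Then $E_t\le(1-p)^tH^2+\min\{1,pt\}\varepsilon$. With $K=H^2+pT\varepsilon$, this gives $E_T\le K$ and $\sum_{t<T}E_t\le K/p$.

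Take expectations in (5) and sum. Using (6) and $\mathcal L^0=f(\theta^0)$,
$$\frac{p\sigma\rho}9\sum_{t<T}W_t\le f(\theta^0)-\varphi^\star+\frac K\rho+\frac{12K}{\sigma\rho}\le f(\theta^0)-\varphi^\star+\frac{25K}{2\sigma\rho}.$$
By (7), $\mathbb E\|\nabla\varphi(\theta^t)\|^2\le\frac92\rho^2W_t+2E_t$. Summing proves (a).

(b) Almost surely every client is eventually selected. From then on all $e_i^t=0$, the sequence $\mathcal L^t$ is nonincreasing, and $\mathcal L^t\ge\varphi(\theta^t)$.

Let $M_t=\max_i\|w_i^t-\theta^t\|$. Let $\chi_t$ indicate that the first index attaining this maximum belongs to $S^t$. Given the past, $\chi_t=1$ with probability $p$, so the $\chi_t$ are i.i.d. For all large $t$, (5) and (7) give
$$\mathcal L^{t+1}\le\mathcal L^t-\frac{\sigma\rho}{9m}\chi_tM_t^2,\qquad\|\nabla\varphi(\theta^t)\|\le\frac{3\rho}2M_t.\tag{8}$$
If $\mathcal L^t\to-\infty$, then $\varphi(\theta^t)\to-\infty$. Otherwise $\sum_t\chi_tM_t^2<\infty$.

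Lévy's conditional Borel–Cantelli lemma states that, almost surely, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum. Apply it to $\{M_t>c,\ \chi_t=1\}$ for each rational $c>0$. If $M_t>c$ infinitely often, these events occur infinitely often, contradicting summability. Hence $M_t\to0$ and $\nabla\varphi(\theta^t)\to0$.

(c) Here $\lambda\ge\rho/2>L$, so $\varphi$ is strongly concave. Thus $\nabla\varphi(\theta^t)\to0$ forces $\theta^t\to\theta^\dagger$, while $\varphi(\theta^t)\to-\infty$ forces $\|\theta^t\|\to\infty$. Finally, $f(\theta^\dagger)\ge\varphi(\theta^\dagger)\ge\varphi(\theta^0)=f(\theta^0)$. The second inequality is strict unless $\nabla f(\theta^0)=\nabla\varphi(\theta^0)=0$. ∎

*Proof of Theorem 2:* Translate so that $\theta^0=0$, and put $B=3G/\rho$. By (1) and (3),
$$\theta^t=\gamma\bar u^t,\qquad u_i^{t+1}=\theta^t+\xi_i^t\quad(i\in S^t),\qquad\xi_i^t=\frac{2y_i^{t+1}-y_i^t}\rho,\qquad\|\xi_i^t\|\le B.\tag{9}$$

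(a) As in push-sum [20], we normalize by a scalar copy of the recursion. Let $U_i^0=1/\gamma$ and $X_t=\gamma\bar U^t$. Set $U_i^{t+1}=X_t$ for $i\in S^t$, and $U_i^{t+1}=U_i^t$ otherwise. By induction $0<U_i^t\le X_t$, and
$$X_{t+1}=X_t(1+\eta Q_t),\qquad Q_t=\frac1S\sum_{i\in S^t}\Big(1-\frac{U_i^t}{X_t}\Big)\in[0,1].$$
Given the past, $Q_t$ has mean $1-p/\eta$. Convexity gives $(1+\eta Q_t)^{-1}\le1-\frac\eta{1+\eta}Q_t$, and the right side has conditional mean $r$. Hence
$$\mathbb E[X_t/X_s]\le r^{s-t}\quad(s\ge t).\tag{10}$$
Markov's inequality and Borel–Cantelli now yield $\liminf_tX_t^{1/t}\ge1/r$.

Define $v_i^t=u_i^t-U_i^tz^t$, so that $\sum_iv_i^t=0$ and $v_i^0=0$. The vector $u_i^{t+1}-U_i^{t+1}z^t$ equals $\xi_i^t$ for $i\in S^t$, and equals $v_i^t$ otherwise. Summing over $i$,
$$\Big(\sum_iU_i^{t+1}\Big)(z^{t+1}-z^t)=\sum_{i\in S^t}(\xi_i^t-v_i^t).\tag{11}$$
Since $v_i^{t+1}=(u_i^{t+1}-U_i^{t+1}z^t)-U_i^{t+1}(z^{t+1}-z^t)$, we obtain
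$$\sum_i\|v_i^{t+1}\|\le\sum_{i\notin S^t}\|v_i^t\|+SB+\Big\|\sum_{i\in S^t}(\xi_i^t-v_i^t)\Big\|\le\sum_i\|v_i^t\|+2SB .$$
Thus $\sum_i\|v_i^t\|\le2SBt$. As $\sum_iU_i^{t+1}=SX_{t+1}/\eta$, (11) gives
$$\|z^{t+1}-z^t\|\le\eta B(2t+1)/X_{t+1}.$$
Set $\Gamma_t=\eta B\sum_{s\ge t}(2s+1)/X_{s+1}$. By (10), its mean satisfies (4). In particular $\Gamma_0<\infty$ almost surely, so $z^t$ converges and $\|z^t-Z\|\le\Gamma_t$.

(b) By the proof of Theorem 1(b), it suffices to treat the event $N_t:=-\mathcal L^t\to\infty$. For large $t$,
$$N_t\le-\varphi(\theta^t)\le\tfrac\lambda2\|\theta^t\|^2+G\|\theta^t\|-f(0).$$
So $\|\theta^t\|\to\infty$. Eventually $N_t\le\lambda\|\theta^t\|^2$ and $\|\nabla\varphi(\theta^t)\|\ge\frac\lambda2\|\theta^t\|$. Then (8) gives
$$N_{t+1}\ge N_t\Big(1+\frac{\sigma\lambda}{81m\rho}\chi_t\Big).$$
By the strong law of large numbers, $N_t$ grows exponentially, and hence so does $\|\theta^t\|$.

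On the other hand, $Z=0$ implies $\|\theta^t\|\le X_t\Gamma_t$. By (10), $\mathbb E[X_t\Gamma_t]=\mathcal O(t)$, so almost surely $X_t\Gamma_t\le t^3$ for all large $t$. Therefore $Z\ne0$ almost surely on this event. ∎

*Proof of Corollary 1:* Here $L=\frac14$ and $G=1$. For $\eta=p$, Theorem 1(b) gives $\nabla f(\theta^t)\to0$. The number $-\langle\nabla f(\theta),(1,2)\rangle$ is a positive combination of $|\ell'(\theta_1)|$ and $|\ell'((\theta_2-\theta_1)/\sqrt2)|$. Hence both arguments tend to $+\infty$, and $f(\theta^t)\to0$.

Now let $\eta=1$, and let $c>0$ solve $\rho c+\ell'(c)=0$. Fix $n$. With probability at least $1-pn$, client $m$ is absent from the first $n$ rounds. On that event $\theta^1=(2c,0)$ and $\theta_2^n=0$.

By (2) and (9), the vectors $\theta^t,u_i^t$ with $t\le n$ are bounded in terms of $n$ and $\rho$ alone. A first-time participant $i<m$ sends $\theta^t+2y_i^{t+1}/\rho$, whose first coordinate is at least $\theta_1^t$. Hence
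$$\theta_1^{t+1}\ge2\theta_1^t-C\omega_t\quad(t<n),$$
where $C=C(n,\rho)$ and $\omega_t$ is the fraction of returning clients in $S^t$. We have $\mathbb E\,\omega_t\le pt$ and $X_n\le2^n$. So $z_1^n\ge c/2$ and $z_2^n=0$ with probability tending to $1$ as $p\to0$.

By Remark 2, $\mathbb P(\Gamma_n>c/4)\to0$ as $n\to\infty$, uniformly in $p\le0.1$. Outside these exceptional events, $Z_1-Z_2\ge c/2-\sqrt2c/4>0$. Then $\theta_2^t-\theta_1^t=X_t(z_2^t-z_1^t)\to-\infty$, as claimed. ∎

### B. Time-varying step sizes

*Proof of Theorem 3:* Sufficiency follows from Theorem 1(b). For necessity, put $h=\mu/\rho$, $J=1/(1+h)$ and $a_i=y_i/\rho$. Measure the state $(w,a,\theta)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ relative to the primal-dual solution. Round $t$ with selected set $I$ is then a linear map $\Psi_{t,I}$, given by
$$w_i^+=J(\theta-a_i),\quad a_i^+=a_i+w_i^+-\theta\quad(i\in I),\qquad\theta^+=\theta+\gamma_t(\bar w^++\bar a^+-\bar w-\bar a).$$

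Let $\mathcal W_t$ be the subspace of states from which the run started at round $t$ has $\theta\to0$ in probability. Every $I$ has positive probability, so $\Psi_{t,I}\mathcal W_t\subseteq\mathcal W_{t+1}$. The state $(\mathbf1,-h\mathbf1,1)$ is fixed by every $\Psi_{t,I}$, so it lies in no $\mathcal W_t$.

Suppose the schedule solves the given problem. By symmetry, it also solves the problem in which client $j$ is the exceptional one. With $\mathbf e_j$ the $j$th unit vector, the initial state of that problem is
$$-\big(\tfrac1m\mathbf1,\ h(\mathbf e_j-\tfrac1m\mathbf1),\ \tfrac1m\big).$$
This state does not change until client $j$ is selected. Since $S<m$, it survives to any given round with positive probability, so it lies in every $\mathcal W_t$. Taking sums and differences over $j$,
$$(\mathbf1,0,1)\in\mathcal W_t,\qquad(0,\alpha,0)\in\mathcal W_t\ \text{ whenever }\bar\alpha=0.\tag{12}$$

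Choose $j\in I$, $k\notin I$ and $\alpha=\mathbf e_j-\mathbf e_k$. Direct substitution gives
$$\Psi_{t,I}(0,\alpha,0)=(0,\alpha,0)-J(\mathbf e_j,\mathbf e_j,2\gamma_t/m),\qquad\Psi_{t,I}(\alpha,0,0)=(\alpha,0,0)-(\mathbf e_j,0,\gamma_t/m).$$
The first identity and (12) show that
$$(\beta,\beta,2\gamma_t\bar\beta)\in\mathcal W_{t+1}\quad\text{for all }\beta\in\mathbb R^m,\ t\ge0.\tag{13}$$
By (12) and (13), $(\alpha,0,0)\in\mathcal W_t$ whenever $\bar\alpha=0$ and $t\ge1$. The second identity then shows that
$$(\beta,0,\gamma_t\bar\beta)\in\mathcal W_{t+1}\quad\text{for all }\beta\in\mathbb R^m,\ t\ge1.\tag{14}$$

Suppose $\gamma_t\ne1$ for some $t\ge1$. The states $(\mathbf1,0,1)$, $(\mathbf1,0,\gamma_t)$ and $(\mathbf1,\mathbf1,2\gamma_t)$ lie in $\mathcal W_{t+1}$, and their span contains $(\mathbf1,-h\mathbf1,1)$. This is a contradiction, so $\gamma_t=1$ for all $t\ge1$.

By (13) and (14), the proper subspace $\mathcal W_2$ is now the hyperplane $\theta=\bar w+\bar a$. Round $1$ preserves $\theta-\bar w-\bar a$, and $(\mathbf1,\mathbf1,2\gamma_0)\in\mathcal W_1$. Hence $\gamma_0=1$ as well. ∎

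For Theorem 4, we view the mean iterate as a function of a curvature parameter $\tau$. To be accurate, the method must approximate $1/\tau$, which is strictly log-convex. We show that it can only produce functions that are nearly log-concave.

Fix $n\ge1$, $p\le\frac12$ and a schedule $\eta_t\ge0$. For $0<\tau\le\frac18$, define
$$c_t(\tau)=1-p(1-\tau)+(1-2\tau)\eta_t,\qquad F_t=\prod_{s<t}c_s,$$
$$A=\sum_{t<n}\eta_tF_t,\qquad b_t=2-\sum_{s<t}\frac{p(1-p)^s}{F_{s+1}} .$$

**Lemma 2.** Let all clients hold $\frac{\rho h}2(\theta-1)^2$ with $h=\tau/(1-\tau)$, and let $\theta^0=0$ and $\varepsilon=0$. Then
$$\mathbb E\,\theta^n=\tau\,(b_nA+R)\quad\text{with}\quad0\le R\le\tfrac43pn .$$
Moreover, $b_n$ is concave in $\tau$.

*Proof:* Let $\theta_t,w_t,a_t$ be the expectations of $\theta^t,\bar w^t,\bar y^t/\rho$. The expected average of the local solutions is $\hat w_t=(1-\tau)(\theta_t-a_t)+\tau$. Put $\alpha_t=\hat w_t-w_t$ and $\beta_t=\hat w_t-\theta_t$. In round $t$, the quantities $w_t,a_t,\theta_t$ increase by $p\alpha_t$, $p\beta_t$ and $\eta_t(\alpha_t+\beta_t)$, respectively.

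Only clients not yet selected have $e_i^t\ne0$, so $h(w_t-1)+a_t=-h(1-p)^t$. Local optimality gives $h(\hat w_t-1)+a_t+\beta_t=0$. Subtracting and multiplying by $1-\tau$,
$$\tau\alpha_t+(1-\tau)\beta_t=\tau(1-p)^t .$$
Define $D_t$ by $\tau D_t=\alpha_t+\beta_t=2\hat w_t-w_t-\theta_t$. Then
$$\tau(D_{t+1}-D_t)=(1-2\tau)\eta_t\,\tau D_t-p\big(\alpha_t+2(1-\tau)\beta_t\big).$$
The last bracket equals $(1-\tau)\tau D_t+\tau(1-p)^t$. Hence
$$D_0=2,\qquad D_{t+1}=c_tD_t-p(1-p)^t ,$$
and so $D_t=F_tb_t$. It follows that $\theta_n=\tau\sum_{t<n}\eta_tF_tb_t=\tau(b_nA+R)$, where
$$R=\sum_{s<n}\frac{p(1-p)^s}{F_{s+1}}\sum_{t\le s}\eta_tF_t\ge0 .$$
Iterating $F_{t+1}\ge(1-p)F_t+\frac34\eta_tF_t$ gives $F_{s+1}\ge\frac34(1-p)^s\sum_{t\le s}\eta_tF_t$. Thus $R\le\frac43pn$.

Each $c_s$ is positive and affine in $\tau$. So each $1/F_{s+1}$ is log-convex, hence convex, and $b_n$ is concave. ∎

**Lemma 3.** If $0<\zeta\le\frac1{100}$, then $A(\zeta)A(3\zeta)\le e^{11\zeta(pn+1)}A(2\zeta)^2$.

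*Proof:* We may assume that some $\eta_t$ with $t<n$ is positive. Write $c_t(2\zeta)=\kappa(1+\nu_t)$, where
$$\kappa=1-p(1-2\zeta)\in[1-p,1],\qquad\nu_t=(1-4\zeta)\eta_t/\kappa .$$
Let $P_t=\prod_{s<t}(1+\nu_s)$. The probabilities $\pi_t=\eta_tF_t(2\zeta)/A(2\zeta)$, $t<n$, are proportional to $\kappa^t(P_{t+1}-P_t)$. Since $1-p\ge4^{-p}$ for $p\le\frac12$, we have $\pi_t\le4^{pn}(P_{t+1}-P_t)/(P_n-1)$. Also $\sum_t(P_{t+1}-P_t)/\sqrt{P_{t+1}}\le2(\sqrt{P_n}-1)$. Therefore
$$\sum_t\pi_t\sqrt{P_n/P_{t+1}}\le2\cdot4^{pn}.\tag{15}$$

Put $k_t=\zeta(2\eta_t-p)/c_t(2\zeta)$ and $K_t=\sum_{s<t}k_s$. Then $c_t(\zeta)=(1+k_t)c_t(2\zeta)$ and $c_t(3\zeta)=(1-k_t)c_t(2\zeta)$, with all factors positive. Using $1+x\le e^x$,
$$\frac{A(\zeta)A(3\zeta)}{A(2\zeta)^2}\le\Big(\sum_t\pi_te^{K_t-K_n}\Big)\Big(\sum_t\pi_te^{K_n-K_t}\Big).\tag{16}$$
Next,
$$-2\zeta p\le k_t\le\frac{2\zeta}{1-4\zeta}\cdot\frac{\nu_t}{1+\nu_t}\le3\zeta\min\{1,\log(1+\nu_t)\}.$$
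Summing from $t$ to $n-1$, with the bound $3\zeta$ for the first term and the logarithmic bound for the rest,
$$-2\zeta pn\le K_n-K_t\le3\zeta\big(1+\log(P_n/P_{t+1})\big).$$
By Jensen's inequality and (15), the right side of (16) is at most
$$e^{2\zeta pn+3\zeta}\sum_t\pi_t(P_n/P_{t+1})^{3\zeta}\le e^{2\zeta pn+3\zeta}\,(2\cdot4^{pn})^{6\zeta}\le e^{11\zeta(pn+1)}.\qquad∎$$

*Proof of Theorem 4:* Put $\zeta=\frac1{100(pT+1)}$, $\tau_j=j\zeta$ and $h_j=\tau_j/(1-\tau_j)$, and let
$$f(\theta)=\frac\rho2\sum_{j=1}^3h_j(\theta_j-1)^2 .$$
Then $\zeta\le h_j\le\frac1{30}$ and $\Delta\le3.1\rho\zeta$. The iteration decouples across coordinates, so Lemma 2 applies to each.

We claim that for every $n\le T$, some coordinate satisfies $|\mathbb E\,\theta_j^n-1|>0.02$. This is clear for $n=0$. Suppose it fails for some $n\ge1$. Since $0\le\tau_jR\le4\zeta pT\le0.04$, Lemma 2 gives
$$0.94\le\tau_j\,b_n(\tau_j)A(\tau_j)\le1.02\qquad(j=1,2,3).$$
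In particular each $b_n(\tau_j)$ is positive. Concavity and the arithmetic–geometric mean inequality give $b_n(\tau_1)b_n(\tau_3)\le b_n(\tau_2)^2$. Since $\tau_2^2/(\tau_1\tau_3)=\frac43$, Lemma 3 yields
$$1.13<\frac43\Big(\frac{0.94}{1.02}\Big)^2\le\frac{(b_nA)(\tau_1)\,(b_nA)(\tau_3)}{(b_nA)(\tau_2)^2}\le e^{0.11}<1.12 .$$
This contradiction proves the claim. Consequently, for every $n\le T$,
$$\mathbb E\|\nabla f(\theta^n)\|^2\ge\|\nabla f(\mathbb E\,\theta^n)\|^2\ge\frac{\rho^2\zeta^2}{2500}\ge\frac{\rho\zeta\Delta}{7750}\ge10^{-6}\frac{\rho\Delta}{pT+1}.\qquad∎$$
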